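# HOW MANY FREQUENCIES, CHOSEN FROM THE EIGENVALUES ALONE, REVEAL THE DISTANCE TO INSTABILITY?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The distance from a stable matrix $A$ to the unstable matrices is the minimum of $\sigma_{\min}(A-\mu iI)$ over real frequencies $\mu$. Van Loan proposed trying only the imaginary parts of the eigenvalues, and Demmel showed that this can fail by any factor. We ask what the smallest of $N$ sampled values can guarantee when the frequencies may be any function of the eigenvalues. For complex matrices of order $n\ge2$, the best worst-case factor is infinite if $N\le n-2$ and lies between $n-1$ and $2n$ if $N=n-1$. For every $N\ge n$ it equals
$$\frac2\pi\log\frac{N}{N-n+1}$$
up to an additive error of at most 8. The proof rests on two sampling theorems, an upper bound for rational functions with arbitrary poles and a matching lower bound for polynomials at arbitrary points. The nearly optimal frequencies come from an existence argument, but an explicit rule with $2n-1$ frequencies guarantees the factor $\sqrt2$.

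## 1. INTRODUCTION.

Let $A\in\mathbb C^{n\times n}$ be stable, so that its eigenvalues $\lambda_1,\dots,\lambda_n$ have negative real parts. Van Loan (1985) observed that its distance to the unstable matrices is
$$\beta(A)=\min_{\mu\in\mathbb R}f(\mu),\qquad f(\mu)=\sigma_{\min}(A-\mu iI).$$
His Algorithm 2.1 computes the eigenvalues, evaluates $f$ at their imaginary parts, and reports the smallest value. Demmel (1987) found that this can be far too optimistic. For example, if
$$A=-\begin{bmatrix}1&b&b^2\\0&1&b\\0&0&1\end{bmatrix}\tag{1.1}$$
and $b$ is large, then the only value tried is $f(0)\approx b^{-1}$, while $\beta(A)\approx2.6\,b^{-2}$. Reliable methods, beginning with Byers (1988), use the whole matrix to locate the important frequencies.

The example rules out one way of deriving frequencies from eigenvalues. Is there another way that works, however nonnormal the matrix may be? If so, how many frequencies does it need?

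For a list $\Lambda$ of $n$ points in the open left half plane and a finite nonempty set $X\subset\mathbb R$, put
$$\kappa(\Lambda,X)=\sup_A\frac{\min_{\mu\in X}f(\mu)}{\beta(A)},\qquad \kappa(n,N)=\sup_\Lambda\ \inf_{|X|\le N}\kappa(\Lambda,X).$$
The first supremum is over all complex matrices with eigenvalue list $\Lambda$. Thus $\kappa(n,N)$ is the best guarantee available to an algorithm of Van Loan's type that makes $N$ evaluations.

**THEOREM 1.1.** *Let $n\ge2$.*

(a) *If $|X|\le n-2$, then $\kappa(\Lambda,X)=\infty$ for every $\Lambda$.*

(b) $n-1\le\kappa(n,n-1)\le2n$.

(c) *If $N\ge n$, then*
$$\frac2\pi\log\frac{N}{N-n+2}-7\ \le\ \kappa(n,N)\ \le\ \frac2\pi\log\frac{N+1}{N-n+1}+3 .$$

(d) *If $N\ge n$, then also*
$$1+\frac{\pi^2(n-2)^2}{8N^2}\ \le\ \kappa(n,N)\ \le\ \sec\frac{\pi n}{2(N+1)} .$$

Both sides of (c) are within 8 of the expression in the abstract. Van Loan's budget of one frequency per eigenvalue is therefore exactly the point at which the loss drops from linear to logarithmic. With one percent more frequencies, the factor is below 6 in every dimension. Part (d) shows that $\kappa(n,N)-1\sim\pi^2n^2/(8N^2)$ when $n$ and $N/n$ both tend to infinity.

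The main work is in (c), and the closest earlier results come from approximation theory. Consider the ratio between the maximum of a polynomial of degree $m$ on the unit circle and its maximum at $N$ given points, where $m<N\le2m$. For equally spaced points, the worst ratio has order $\log(N/(N-m))$. See Rakhmanov and Shekhtman (2006). Olevskii and Ulanovskii (2015, 2018) proved that no other points give a smaller order. For interpolation, where $N=m+1$, the sharp coefficient $2/\pi$ is classical. See Erdős (1961) for an interval, Brutman and Pinkus (1980) for the circle, and Tao (2026) for a local version. For rational interpolation, Kalmykov and Lukashov (2022) estimate Lebesgue constants under restrictions on the poles.

Our poles are the eigenvalues, so they cannot be restricted. Theorem 3.3 gives the upper bound $\frac2\pi\log\frac N{N-m}+3$ for all pole configurations and every $N>m$. Theorem 4.1 sharpens the polynomial lower bound of Olevskii and Ulanovskii to $\frac2\pi\log\frac N{N-m}-7$.

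In §2 we reduce the problem to a scalar one, prove (a) and (b), and give an explicit algorithm that attains the upper bound in (d). The upper bound in (c) is proved in §3 and the two remaining lower bounds in §4. Unmarked vector and matrix norms are 2-norms, and logarithms are natural.

## 2. CHOOSING THE FREQUENCIES.

Write $\chi(z)=\prod_j(z-\lambda_j)$ and $R(z)=(zI-A)^{-1}$, so that $1/f(\mu)=\|R(i\mu)\|$. We close the frequency axis into a circle by setting $\mu=-\cot t$, with $t=0$ representing infinity.

Let $\mathcal T_m$ be the complex span of $e^{i(m-2l)t}$, $0\le l\le m$. Equivalently, $\mathcal T_m$ consists of the functions $P(-i\cot t)\sin^mt$ with $P$ a polynomial of degree at most $m$. This space has dimension $m+1$, is closed under conjugation, and satisfies $\mathcal T_l\mathcal T_m\subset\mathcal T_{l+m}$. If $0\ne p\in\mathcal T_m$, then $|p|$ has period $\pi$ and $p$ has at most $m$ zeros in $[0,\pi)$. Bernstein's inequality states that $\|p'\|_\infty\le m\|p\|_\infty$. For distinct $x_1,\dots,x_N\in[0,\pi)$ and $p\in\mathcal T_{N-1}$, Lagrange's formula is
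$$p(t)=\sum_{k=1}^N\frac{\omega(t)\,p(x_k)}{\omega'(x_k)\sin(t-x_k)},\qquad\omega(t)=\prod_{k=1}^N\sin(t-x_k).\tag{2.1}$$

The spectrum enters through
$$q(t)=\chi(-i\cot t)\sin^nt\in\mathcal T_n,\tag{2.2}$$
which has no real zeros.

**LEMMA 2.1.** (i) *Suppose $t_0=0$ and $t_1,\dots,t_N\in(0,\pi)$ satisfy $\|p/q\|_\infty\le K\max_k|p(t_k)/q(t_k)|$ for all $p\in\mathcal T_n$. Then $X=\{-\cot t_1,\dots,-\cot t_N\}$ has $\kappa(\Lambda,X)\le K$.*

(ii) *For every $X$ and every nonzero polynomial $P$ of degree at most $n-2$,*
$$\kappa(\Lambda,X)\ge\frac{\max_{\mu\in\mathbb R}|P(i\mu)/\chi(i\mu)|}{\max_{\mu\in X}|P(i\mu)/\chi(i\mu)|},$$
*where a zero denominator means $\infty$.*

**PROOF.** For unit vectors $u,v$ we have $u^HR(i\mu)v=p(t)/q(t)$ with $p\in\mathcal T_n$ and $p(0)=0$. Applying the hypothesis and maximizing over $u,v$ gives (i).

For (ii), let $A_0$ be the companion matrix for which $(zI-A_0)^{-1}e_n=(1,z,\dots,z^{n-1})^T/\chi(z)$. Choose an invertible $S_0$ of order $n-1$ whose first row lists the coefficients of $P$, and put $S=\operatorname{diag}(S_0,1)$. The $(1,n)$ entry of the resolvent of $SA_0S^{-1}$ is $P/\chi$.

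A further similarity by $\operatorname{diag}(b,1,\dots,1,b^{-1})$ with $b\ge1$ multiplies this entry by $b^2$ and every other entry by at most $b$. The resulting matrices have spectrum $\Lambda$, and $b^{-2}\|R(i\mu)\|$ converges uniformly to $|P(i\mu)/\chi(i\mu)|$ as $b\to\infty$. Q.E.D.

**PROOF OF THEOREM 1.1(a),(b).** For (a), take $P(z)=\prod_{\mu\in X}(z-i\mu)$ in Lemma 2.1(ii).

For the lower bound in (b), let $\lambda_j=-\delta+ij$. If $|X|\le n-1$, then some $j_0\in\{1,\dots,n\}$ is at distance at least $1/2$ from $X$. The function
$$\frac{n-1}{z-\lambda_{j_0}}-\sum_{j\ne j_0}\frac1{z-\lambda_j}$$
has the form $P/\chi$ with $\deg P\le n-2$, because its residues sum to zero. Its modulus is at least $(n-1)/\delta-n$ at $z=ij_0$, and at most $1/\delta+4n$ on $iX$. Now let $\delta\to0$.

For the upper bound, choose $z_1,\dots,z_{n-1}$ on the imaginary axis to maximize
$$\prod_{k<l}|z_k-z_l|\Big/\prod_k|\chi(z_k)|.$$
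The maximum exists because this is the modulus of a determinant whose entries $z_k^{l}/\chi(z_k)$, $0\le l\le n-2$, are bounded and vanish at infinity. By maximality, each Lagrange function
$$\frac{\chi(z_k)}{\chi(z)}\prod_{l\ne k}\frac{z-z_l}{z_k-z_l}$$
has modulus at most 1 on the axis. Hence, for imaginary $z$ and any scalar or matrix polynomial $P$ of degree at most $n-2$,
$$\|P(z)/\chi(z)\|\le(n-1)\max_k\|P(z_k)/\chi(z_k)\|.\tag{2.3}$$

Let $M=\max_k\|R(z_k)\|$, so that $|z_k-\lambda_j|\ge1/M$ for all $j,k$. Fix an imaginary $z$. Some eigenvalue $\lambda$ satisfies $|z-\lambda|\ge1/(2M)$, since otherwise (2.3) with $P=1$ would give $2^n<n-1$. Applying (2.3) to $R(z)-(z-\lambda)^{-1}I$, which has the required form, we get $\|R(z)\|\le2M+2(n-1)M=2nM$. Q.E.D.

For $N\ge n$, a simple rule is to space the frequencies equally in the phase of $\chi(i\mu)$. Define
$$\theta(\mu)=\sum_{j=1}^n\left(\frac\pi2+\arctan\frac{\mu-\operatorname{Im}\lambda_j}{|\operatorname{Re}\lambda_j|}\right),$$
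which increases strictly from $0$ to $n\pi$.

**ALGORITHM 2.1**

1. Reduce $A$ to a triangular Schur form $T$ and read off the eigenvalues.
2. For $k=1,\dots,N$, solve $\theta(\mu_k)=kn\pi/(N+1)$.
3. Return $\hat\beta=\min_k\sigma_{\min}(T-\mu_kiI)$.

The analysis is M. Riesz's zero-counting argument, applied to rational functions. For the underlying inequalities see Borwein and Erdélyi (1995), and for the polynomial version of the bound see Dubinin (2011).

**THEOREM 2.2.** *If $N\ge n$, then $\beta(A)\le\hat\beta\le\beta(A)\sec\frac{\pi n}{2(N+1)}$.*

**PROOF.** Regard $\theta$ as a function of $t$, extended by $\theta(t+\pi)=\theta(t)+n\pi$. Then $q=(-i)^n|q|e^{i\theta}$, so $|q|\cos(\theta-c)\in\mathcal T_n$ for every real $c$. Let $p\in\mathcal T_n$ be scaled so that $\|p/q\|_\infty=1$ and $p(t_*)=|q(t_*)|$ at some point $t_*$. Put $g=\operatorname{Re}p/|q|$ and $\psi=\theta-\theta(t_*)$. We claim that $g\ge\cos\psi$ wherever $|\psi|<\pi/2$.

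Suppose this fails at $t'>t_*$, the other side being symmetric. Choose $\delta>0$ so small that $\psi(t')+\delta<\pi/2$ and $g(t')<\cos(\psi(t')+\delta)$. Then choose $\epsilon>0$ with $(1+\epsilon)\cos\delta<1$. The function
$$h=(1+\epsilon)\cos(\psi+\delta)-g$$
alternates in sign at the points where $\psi+\delta=0,\pi,\dots,n\pi$. Between the first two of them it has at least three zeros, since $h(t_*)<0<h(t')$. So $|q|h$ is a nonzero element of $\mathcal T_n$ with at least $n+2$ zeros in one period, which is impossible.

The nodes of the algorithm, together with $t=0$, are spaced $n\pi/(N+1)$ apart in $\theta$. Up to a period, one of them has $|\psi|\le n\pi/(2(N+1))<\pi/2$. The claim and Lemma 2.1(i) give the result. Q.E.D.

With $N=2n-1$ the factor is $\sqrt2$, and the frequencies are those at which $\chi(i\mu)$ is real or purely imaginary. If the eigenvalues have distinct imaginary parts and their real parts tend to zero, the odd-numbered frequencies tend to Van Loan's. If $A$ is real, symmetry reduces the work to $n$ evaluations.

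**Example 2.1.** For the matrix (1.1) and $N=5$, the frequencies are $0$, $\pm1/\sqrt3$ and $\pm\sqrt3$. As $b\to\infty$, $b^{-2}\|R(i\mu)\|$ tends uniformly to $|\mu|(1+\mu^2)^{-3/2}$. Hence $b^2\beta(A)\to3\sqrt3/2$ and $b^2\hat\beta\to8/3$, an error of less than three percent.

**Example 2.2.** Let $N=n$ and $\lambda_j=-\delta+ij$, and let $\delta\to0$. Step 2 gives $|i\mu_k-\lambda_k|\sim\delta/\sin(k\pi/(n+1))$. Apply Lemma 2.1(ii) with $P/\chi=(z-\lambda_1)^{-1}-(z-\lambda_n)^{-1}$. In the limit, the algorithm loses a factor of at least $\csc(\pi/(n+1))>n/\pi$.

Equal spacing in phase therefore cannot give Theorem 1.1(c).

## 3. THE UPPER BOUND.

Our strategy is to show that, however the nodes are placed, at least one gap between them is well controlled. A fixed point argument then produces a placement in which all gaps are well controlled.

Let $\circ$ denote the entrywise product, and put $\|V\|_\circ=\max\{\|V\circ C\|:\|C\|\le1\}$. We use Schur's bound: if $V_{ab}=\xi_a^H\eta_b$, then $\|V\|_\circ\le\max_a\|\xi_a\|\max_b\|\eta_b\|$. In particular, if $V$ is positive semidefinite, then $\|V\|_\circ$ is at most its largest diagonal entry. See Horn and Johnson (1991, §5.5).

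The first lemma bounds a triangular truncation independently of the order of the matrix. Its proof adapts the analytic-function method for conjugate functions, used in a noncommutative setting by Randrianantoanina (1998).

**LEMMA 3.1.** *Let $M$ be real, symmetric and positive semidefinite, with unit diagonal and $\sum_bM_{ab}^2\le s$ for every $a$. If $V_{ab}=\operatorname{sign}(a-b)M_{ab}$, then*
$$\|V\|_\circ\le\frac2\pi\log s+2.$$

**PROOF.** The matrix $F=M+V$ is lower triangular with unit diagonal. Its symmetric part is $M$, its skew part is $V$, and its rows and columns have norm at most $2\sqrt s$. Let $\rho=2\pi s$ and $\phi(z)=\rho z/(z+\rho)$. Then
$$F=\phi(F)+F(F+\rho I)^{-1}F.\tag{3.1}$$
Since $M$ is positive semidefinite, $\|(F+\rho I)^{-1}\|\le1/\rho$. By Schur's bound, the last term of (3.1) has $\|\cdot\|_\circ$ at most $4s/\rho=2/\pi$, and so does its skew part.

For real $\xi$ put
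$$W(\xi)=\frac1{2\pi}\left[(F-i\xi I)^{-1}+(F^T+i\xi I)^{-1}\right]=\frac1\pi(F-i\xi I)^{-1}M(F-i\xi I)^{-H}.$$
The second expression shows that $W(\xi)$ is positive semidefinite. The first shows, by triangularity, that each diagonal entry is $1/(\pi(1+\xi^2))$.

The function $\phi(z)[(F-zI)^{-1}+(F^T+zI)^{-1}]$ is $O(|z|^{-2})$ at infinity, and only its first term has a pole in the right half plane. Closing the contour there gives
$$\phi(F)=\int_{-\infty}^\infty\phi(i\xi)W(\xi)\,d\xi .$$
The skew part of $\phi(F)$ is thus $i\int\operatorname{Im}\phi(i\xi)\,W(\xi)\,d\xi$. Its norm $\|\cdot\|_\circ$ is at most
$$\frac2\pi\int_0^\infty\frac{\rho^2\xi\,d\xi}{(\rho^2+\xi^2)(1+\xi^2)}=\frac2\pi\,\frac{\rho^2\log\rho}{\rho^2-1}\le\frac2\pi(\log\rho+0.05),$$
because $\rho\ge2\pi$. Adding the two contributions, and noting that $\frac2\pi(\log2\pi+1.05)<2$, completes the proof. Q.E.D.

The second lemma is the classical orthogonality of a scaled Cauchy matrix with interlacing nodes.

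**LEMMA 3.2.** *Let $0\le x_1<y_1<\dots<x_N<y_N<\pi$. There are nonzero real numbers $g_j,h_k$ and a real orthogonal matrix $C$ with $\operatorname{sign}C_{jk}=\operatorname{sign}(y_j-x_k)$ such that*
$$g_jp(y_j)=\sum_kC_{jk}h_kp(x_k)\qquad\text{for all }p\in\mathcal T_{N-1}.\tag{3.2}$$

**PROOF.** Let $\omega$ be as in (2.1) and let $\eta(t)=\prod_j\sin(t-y_j)$. By interlacing, $a_j=\omega(y_j)/\eta'(y_j)$ and $b_k=-\eta(x_k)/\omega'(x_k)$ are positive. Set
$$C_{jk}=\frac{\sqrt{a_jb_k}}{\sin(y_j-x_k)},\qquad g_j=\frac{\sqrt{a_j}}{\omega(y_j)},\qquad h_k=\frac1{\sqrt{b_k}\,\omega'(x_k)}.$$
Then (3.2) is (2.1) evaluated at $y_j$. Lagrange's formula with nodes $y_j$, evaluated at $x_k$, reads $h_kp(x_k)=\sum_jC_{jk}g_jp(y_j)$. The values $p(x_k)$ are arbitrary, so $C^TC=I$. Q.E.D.

We also need a theorem of Forster (2002). *Suppose $v_1,\dots,v_L\in\mathbb R^D$, where $L\ge D$, and every $D$ of these vectors are independent. Then there is an invertible $T$ such that the unit vectors $\nu_a=Tv_a/\|Tv_a\|$ satisfy $\sum_a\nu_a\nu_a^T=(L/D)I$.*

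**THEOREM 3.3.** *Let $q\in\mathcal T_m$ have no real zeros, let $N>m$, and put $K=\frac2\pi\log\frac N{N-m}+3$. There is a set of at most $N$ points $x_k\in[0,\pi)$, one of which is $0$, such that*
$$\|p/q\|_\infty\le K\max_k|p(x_k)/q(x_k)|\qquad\text{for all }p\in\mathcal T_m.$$

**PROOF.** Describe a configuration $0=x_1\le\dots\le x_N\le x_{N+1}=\pi$ by its gaps $\Delta_j=x_{j+1}-x_j$, which range over a simplex. Let $E_j$ be the set of configurations for which
$$|p(y)/q(y)|\le K\max_k|p(x_k)/q(x_k)|\quad\text{for all }p\in\mathcal T_m,\ y\in[x_j,x_{j+1}].$$
Writing $y=x_j+\tau\Delta_j$ with $0\le\tau\le1$ shows that $E_j$ is an intersection of closed sets. It contains the face $\Delta_j=0$. We must show that the $E_j$ have a common point.

*Step 1: the $E_j$ cover the simplex.* Suppose a configuration belongs to none of them. Its gaps are then positive. After scaling, there are $p_j\in\mathcal T_m$ and $y_j\in[x_j,x_{j+1}]$ with
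$$|p_j(x_k)|\le|q(x_k)|\ \text{ for all }k,\qquad|p_j(y_j)|>K|q(y_j)|.\tag{3.3}$$
Since $K\ge1$, each $y_j$ is interior to its gap. List the $2N$ interlacing points as $t_1<\dots<t_{2N}$.

We use the $N-m-1$ spare degrees to damp each $p_j$. Let $d=\lfloor(N-m-1)/2\rfloor$, and let the components of $\gamma(t)\in\mathbb R^{d+1}$ be a real basis of $\mathcal T_d$. Any $d+1$ of the vectors $\gamma(t_a)$ are independent. By Forster's theorem, the basis can be chosen so that $\nu=\gamma/\|\gamma\|$ satisfies
$$\sum_a\nu(t_a)\nu(t_a)^T=sI,\qquad s=\frac{2N}{d+1}\le\frac{4N}{N-m}.$$
Put $M(t,t')=(\nu(t)^T\nu(t'))^2$. The matrix $(M(t_a,t_b))$ is the entrywise square of a Gram matrix, so it is positive semidefinite. It has unit diagonal, entries in $[0,1]$ and row sums $s$. It therefore satisfies the hypotheses of Lemma 3.1.

Let $\epsilon=N-m-1-2d\in\{0,1\}$ and define
$$\tilde q(t)=e^{i\epsilon t}q(t)\|\gamma(t)\|^2,\qquad\tilde p_j(t)=e^{i\epsilon t}p_j(t)\big(\nu(y_j)^T\gamma(t)\big)^2.$$
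These functions lie in $\mathcal T_{N-1}$, and $\tilde p_j/\tilde q=M(y_j,\cdot)\,p_j/q$. With the notation of Lemma 3.2, set
$$u_k=|h_k\tilde q(x_k)|,\qquad v_j=|g_j\tilde q(y_j)|.$$
Applying (3.2) to $\tilde q$ gives $\|u\|=\|v\|>0$. Applying it to $\tilde p_j$ and using (3.3) gives
$$Kv_j<\sum_kG_{jk}u_k,\qquad G_{jk}=M(y_j,x_k)\,|C_{jk}|.\tag{3.4}$$
Hence $K<\|G\|$.

On the other hand, $G_{jk}=\operatorname{sign}(y_j-x_k)M(y_j,x_k)C_{jk}$. Thus $G$ is the entrywise product of the orthogonal matrix $C$ with a submatrix of the $V$ in Lemma 3.1. It follows that $\|G\|\le\frac2\pi\log s+2\le K$, a contradiction.

*Step 2: the $E_j$ intersect.* This is a form of the Knaster–Kuratowski–Mazurkiewicz lemma. Let $d_j$ be the distance to $E_j$, with indices taken modulo $N$. If the intersection were empty, then
$$\Delta\mapsto\Big(\pi\,d_{j+1}(\Delta)\Big/\sum_kd_k(\Delta)\Big)_{j=1}^N$$
would map the simplex continuously into itself. By Brouwer's theorem it would have a fixed point. At that point, $d_j=0$ implies $\Delta_{j-1}=0$, which implies $d_{j-1}=0$. Some $d_j$ vanishes by Step 1, so all of them do, a contradiction. Q.E.D.

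Apply the theorem to the function (2.2), with $m=n$ and with $N+1$ points. Lemma 2.1(i) then gives the upper bound in Theorem 1.1(c).

## 4. THE LOWER BOUND.

We now show that no placement of the points improves the coefficient $2/\pi$, even for polynomials. A small sampling constant gives differentiation formulas with small coefficients. We prove that, on average, the coefficient of $x_k$ in the formula at $x_j$ and the coefficient of $x_j$ in the formula at $x_k$ cannot both be small.

Two standard facts are needed. The first is due to Lewis (1978). *If nonzero vectors $a_k$ span $\mathbb R^D$, then after an invertible linear transformation they satisfy $\sum_ka_ka_k^T/\|a_k\|=I$.* (This is the stationarity condition for maximizing $|\det T|$ subject to $\sum\|Ta_k\|=D$.) The second is Crofton's formula. *The length of a smooth curve on the unit sphere is $\pi$ times the mean number of its intersections with a uniformly random hyperplane through the origin.* See Edelman and Kostlan (1995).

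**THEOREM 4.1.** *Let $N>m$ and $0\le x_1<\dots<x_N<\pi$. If $\|p\|_\infty\le K\max_k|p(x_k)|$ for all $p\in\mathcal T_m$, then*
$$K\ge\frac2\pi\log\frac N{N-m}-7.$$

**PROOF.** Put $r=N-m$ and $s=N/r$. We may assume that $s\ge2$, so that $m\ge r$. All functions in this proof are real.

*Step 1: differentiation formulas.* Bernstein's inequality gives $|p'(x_j)|\le NK\max_k|p(x_k)|$ on $\mathcal T_m$. By the Hahn–Banach theorem there are numbers $D_{jk}$ with
$$p'(x_j)=\sum_kD_{jk}p(x_k)\quad(p\in\mathcal T_m),\qquad\sum_k|D_{jk}|\le NK.$$
Define $J_{jj}=1$, and $J_{jk}=-D_{jk}\sin(r(x_k-x_j))/r$ for $k\ne j$. Taking $p(t)=g(t)\sin(r(t-x_j))/r$ shows that
$$\sum_kJ_{jk}\,g(x_k)=0\qquad\text{for all }g\in\mathcal T_{m-r}.\tag{4.1}$$
Let $\delta_{jk}$ be the distance from $x_k-x_j$ to $\pi\mathbb Z$. For $k\ne j$ we have $|D_{jk}|\ge|J_{jk}|\max(r,1/\delta_{jk})$. With $b_j=\sum_k|J_{jk}|$ and $x_+=\max(x,0)$, this gives
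$$NK\ge r(b_j-1)+\sum_{k\ne j}|J_{jk}|\,(1/\delta_{jk}-r)_+ .\tag{4.2}$$

*Step 2: the rows of $J$ vary slowly.* For $p\in\mathcal T_{N-2}$ we have $\sum_kp(x_k)/\omega'(x_k)=0$. To see this, apply (2.1) to $p(t)\sin(t-y)$ at a point $t=y$ that is not a node. Hence the vectors $(h(x_k)/\omega'(x_k))_k$ with $h\in\mathcal T_{2r-2}$ satisfy the equations (4.1). They form a space of dimension $2r-1=N-(m-r+1)$, so they are all the solutions.

Let the components of $\gamma(t)\in\mathbb R^{2r-1}$ be a real basis of $\mathcal T_{2r-2}$, and put
$$a_k=\gamma(x_k)/\omega'(x_k),\qquad w_k=\|a_k\|>0,\qquad\nu=\gamma/\|\gamma\|.$$
By Lewis's result we may choose the basis so that $\sum_ka_ka_k^T/w_k=I$. Taking traces gives $\sum_kw_k<2r$. The preceding paragraph shows that $J_{jk}=\xi_j^Ta_k$ for some vectors $\xi_j$. Then $\xi_j=\sum_kJ_{jk}a_k/w_k$, so $\|\xi_j\|\le b_j$.

Since $J_{jj}=1$, we have $|\xi_j^T\nu(x_j)|=1/w_j$. Therefore
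$$|J_{jk}|=w_k|\xi_j^T\nu(x_k)|\ge\frac{w_k}{w_j}\Big(1-w_jb_j\|\nu(x_k)-\nu(x_j)\|\Big).\tag{4.3}$$
The curve $\nu$ has period $\pi$, and in one period it meets each hyperplane through the origin at most $2r-2$ times. By Crofton's formula, its length over a period is less than $2\pi r$.

*Step 3: pairing.* Extend the nodes by $x_{j+N}=x_j+\pi$ and read all other subscripts modulo $N$. A bar denotes the average over $j=1,\dots,N$. Define $B$ by $\bar b=Bs$.

Fix an integer $l$ with $1\le l<N/2$. Let $\Delta_j=x_{j+l}-x_j$, and let $\tau_j$ be the length of $\nu$ over $[x_j,x_{j+l}]$. Then
$$\bar\Delta=\pi l/N,\qquad\bar\tau\le2\pi l/s,\qquad\bar w\le2/s.$$
Put $c_j=\big(1-\tau_j\max(w_jb_j,\,w_{j+l}b_{j+l})\big)_+$. By (4.3),
$$|J_{j,j+l}|+|J_{j+l,j}|\ge\Big(\frac{w_{j+l}}{w_j}+\frac{w_j}{w_{j+l}}\Big)c_j\ge2c_j.\tag{4.4}$$
Since $\min(1,x)\le x^{1/3}$ for $x\ge0$, we have
$$1-c_j\le(w_jb_j\tau_j)^{1/3}+(w_{j+l}b_{j+l}\tau_j)^{1/3}.$$
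Hölder's inequality now gives
$$1-\bar c\le2(\bar w\,\bar b\,\bar\tau)^{1/3}\le2(4\pi Bl/s)^{1/3}.$$

Next, use $\delta_{j,j+l}\le\Delta_j$, the bounds $0\le c_j\le1$, and the tangent inequality $1/\Delta_j\ge2/\bar\Delta-\Delta_j/\bar\Delta^2$. They yield
$$c_j\,(1/\delta_{j,j+l}-r)_+\ge\frac{2c_j}{\bar\Delta}-\frac{\Delta_j}{\bar\Delta^2}-r.$$
The average of the right side is $(2\bar c-1)/\bar\Delta-r$, which is at least
$$\frac N{\pi l}\Big(1-4(4\pi Bl/s)^{1/3}\Big)-r.\tag{4.5}$$

*Step 4: summation.* Let $0\le L<N/2$ be an integer. The unordered pairs $\{j,j+l\}$ with $1\le j\le N$ and $1\le l\le L$ are distinct. Average (4.2) over $j$, keep only these pairs, apply (4.4) and (4.5), and divide by $N$. The result is
$$K\ge B-\frac{1+2L}s+\frac2\pi\sum_{l=1}^L\frac1l\Big(1-4(4\pi Bl/s)^{1/3}\Big).$$
Take $B_1=\max(B,1)$ and $L=\lfloor s/(256\pi B_1)\rfloor$. Since $\sum_{l\le L}1/l\ge\log(L+1)$ and $\sum_{l\le L}l^{-2/3}\le3L^{1/3}$, we obtain
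$$K\ge\frac2\pi\log s+\Big(B-\frac2\pi\log B_1\Big)-\frac2\pi\big(\log(256\pi)+3\big)-\frac12-\frac1{128\pi}.$$
The term $B-\frac2\pi\log B_1$ is nonnegative, and the subtracted constants total less than 7. Q.E.D.

**PROOF OF THE LOWER BOUNDS IN THEOREM 1.1(c),(d).** Let $m=n-2$. Suppose $K_0>0$ has the following property: for any $N$ points of $[0,\pi)$, some $p\in\mathcal T_m$ satisfies $|p|\le1$ at those points and $\|p\|_\infty\ge K_0$. We claim that $\kappa(n,N)\ge K_0$.

For small $\delta>0$, let $\Lambda_\delta$ be the spectrum with $\chi(z)=(z+1)^{n-2}(z+1/\delta)^2$. Given $X$, enlarge it to $N$ frequencies and choose $p$ for the corresponding points $t$. Write $p(t)=P(i\mu)\sin^mt$, where $\mu=-\cot t$ and $\deg P\le n-2$. Then
$$|P(i\mu)/\chi(i\mu)|=\frac{\delta^2|p(t)|}{1+\delta^2\mu^2}.$$
This is at most $\delta^2$ on $X$. By Bernstein's inequality, $|p(t)|\ge(1-n\sqrt\delta)K_0$ at some $t\in[\sqrt\delta,\pi-\sqrt\delta]$, and there $\delta^2\mu^2\le\delta$. Lemma 2.1(ii) gives
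$$\kappa(\Lambda_\delta,X)\ge K_0\,\frac{1-n\sqrt\delta}{1+\delta}$$
for every $X$ with $|X|\le N$. Letting $\delta\to0$ proves the claim.

Theorem 4.1 now gives the lower bound in (c). For (d), note that any $N$ points leave a gap of length at least $\pi/N$ modulo $\pi$. Let $y$ be its midpoint and let $T_m$ be the Chebyshev polynomial. The function
$$p(t)=T_m\big(\cos(t-y)\sec\tfrac\pi{2N}\big)$$
lies in $\mathcal T_m$ and has modulus at most 1 at the points. Moreover,
$$p(y)\ge1+m^2\big(\sec\tfrac\pi{2N}-1\big)\ge1+\frac{\pi^2m^2}{8N^2}.$$
The claim applies with this value of $K_0$. Q.E.D.

Some practical questions remain. We have no efficient procedure for computing the frequencies of Theorem 3.3, and Example 2.2 shows that Algorithm 2.1 is no substitute for them when $N=n$. The additive constants in Theorem 1.1(c) have not been optimized. Finally, our lower bounds concern complex matrices and frequencies that are fixed once the spectrum is known. We do not know how much a search can gain by choosing each frequency after seeing the earlier values of $f$.
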